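# A descent lemma for Order-Value Optimization and a short convergence proof of the quasi-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Order-Value Optimization (OVO) the objective is the $p$-th smallest of $m$ smooth functions. Andreani, Martínez, Salvatierra and Yano proposed a quasi-Newton method for this problem. Their main theorem says that its limit points are $\varepsilon$-stationary when the feasible set is compact and convex, the gradients are Lipschitz, and the Hessian approximations are bounded and positive semidefinite.

We give a short, self-contained proof under the same hypotheses. A pigeonhole argument shows that the order-value function, although nonsmooth, has a global quadratic upper bound whose first-order term involves only the $\varepsilon$-active gradients. The theorem then follows as in smooth optimization. We also prove directly their theorem on superlinear and quadratic convergence, which concerns linear constraints and a single $\varepsilon$-active function. There we keep their local assumptions, except linear independence of the active constraints.

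**Key words:** Order-value optimization, descent lemma, quasi-Newton methods, global convergence.

## 1 Order-Value Optimization problem

Let $f_1,\dots,f_m$ be real functions on $\Omega\subset\mathbb R^n$ and fix $p\in\{1,\dots,m\}$. For $x\in\Omega$, let $f(x)$ be the $p$-th smallest of the numbers $f_1(x),\dots,f_m(x)$, counted with multiplicity. The OVO problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega. \tag{1}$$

If $f_j(x)$ is the loss of a portfolio in scenario $j$, then $f$ is a discrete Value-at-Risk. If $f_j(x)$ is the error of a model at observation $j$, then (1) fits the model while ignoring the $m-p$ worst observations.

Andreani, Dunder and Martínez [3] treated (1) with a Cauchy-type method. Andreani, Martínez, Salvatierra and Yano [5] replaced its linear models by convex quadratic ones. Their main convergence result, Theorem 3.2 of [5], is that every limit point is $\varepsilon$-stationary.

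Their proof first obtains sufficient decrease for each $\varepsilon$-active function. The passage from these functions to $f$, where changes of ordering matter, needs a second restriction on the steplength and is referred to the proof of Theorem 2.3 of [3]. Two arguments by contradiction follow. The last one extracts nested subsequences in order to fix an index and to make the Hessian approximations converge.

Related order-value problems were later studied in [4, 11]. Álvarez and Birgin [1] obtained complexity bounds for a different method for (1), based on quadratic regularization. We know of no proof of the theorem of [5] simpler than the original, and our comparison is with that proof. We have not examined the full texts of [1, 3, 4, 11].

Our simplification rests on one inequality, Lemma 3.1, which is valid for every pair of feasible points. It is proved by comparing $f$ with a single function $f_j$, found by counting, so changes of ordering never have to be followed. One steplength threshold then suffices, and stationarity is obtained by passing to the limit in one inequality. The proof quotes no result about OVO and needs neither nested subsequences nor limits of matrices.

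Several ingredients are borrowed. The counting step is the diagonal case of the dimension count that proves Weyl's eigenvalue inequalities [9]. The backtracking analysis is the classical one that goes back to Armijo [6]. Testing the subproblem with a step aimed at a fixed feasible point, and using the upper semicontinuity of the $\varepsilon$-active set, are ideas already present in [5].

Section 2 recalls the algorithm, and Section 3 contains the whole proof of the main theorem. Section 4 treats the rate of convergence, and Section 5 concludes.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- $\mathcal B(z,\delta)$ is the open Euclidean ball with center $z$ and radius $\delta$.
- $g_j=\nabla f_j$.
- $\mathcal N(A)$ is the kernel of $A$.

## 2 Main algorithm

Throughout, $\Omega$ is closed and convex, each $f_j$ is continuously differentiable, and $\varepsilon>0$ is fixed. For $x\in\Omega$ and $d\in\mathbb R^n$, put

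$$I_\varepsilon(x)=\{j : |f_j(x)-f(x)|\le\varepsilon\},\qquad h(x,d)=\max_{j\in I_\varepsilon(x)}g_j(x)^Td.$$

The set $I_\varepsilon(x)$ of $\varepsilon$-active indices is never empty.

**Definition.** A point $x\in\Omega$ is *$\varepsilon$-stationary* if $h(x,d)\ge0$ whenever $x+d\in\Omega$. Equivalently, no such $d$ satisfies $g_j(x)^Td<0$ for all $j\in I_\varepsilon(x)$.

The method of [5] is the following.

**Algorithm 2.1.** The data are $x_0\in\Omega$, $\theta\in(0,1)$, $\eta\in(0,1]$, $\Delta>0$, $c_B>0$ and $0<\sigma_{\min}<\sigma_{\max}<1$. Iteration $k$ uses arbitrary symmetric positive semidefinite matrices $B_{k,1},\dots,B_{k,m}$ of norm at most $c_B$.

**Step 1.** (Direction) Let

$$M_k(d)=\max_{j\in I_\varepsilon(x_k)}\Big\{g_j(x_k)^Td+\tfrac12d^TB_{k,j}d\Big\},$$

and let $\bar d_k$ solve

$$\text{Minimize } M_k(d)\quad\text{subject to}\quad x_k+d\in\Omega,\ \ \|d\|_\infty\le\Delta. \tag{2}$$

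Take any $d_k$ that is feasible for (2) and satisfies

$$M_k(d_k)\le\eta M_k(\bar d_k). \tag{3}$$

Put $\gamma_k=-M_k(d_k)$, and stop if $\gamma_k=0$.

**Step 2.** (Backtracking) Starting from $\alpha=1$, replace $\alpha$ by a number in $[\sigma_{\min}\alpha,\sigma_{\max}\alpha]$ as long as the test

$$f(x_k+\alpha d_k)\le f(x_k)-\theta\alpha\gamma_k \tag{4}$$

fails. Call the accepted value $\alpha_k$, and put $x_{k+1}=x_k+\alpha_kd_k$.

**Remark.** The feasible set of (2) is compact and contains $0$. Hence $\bar d_k$ exists and $\gamma_k\ge0$. By convexity, all trial points lie in $\Omega$.

## 3 Global convergence

We work under the hypothesis of [5].

**Assumption A0.** *The set $\Omega$ is compact and convex, and there are $c,L>0$ with*

$$\|g_j(x)\|_\infty\le c,\qquad \|g_j(y)-g_j(x)\|_\infty\le L\|y-x\|_\infty$$

*for all $x,y\in\Omega$ and all $j$.*

Since $|u^Ts|\le n\|u\|_\infty\|s\|_\infty$, integration along a segment gives

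$$f_j(x+s)\le f_j(x)+g_j(x)^Ts+\tfrac{nL}{2}\|s\|_\infty^2\qquad (x,\ x+s\in\Omega). \tag{5}$$

The next lemma shows that $f$ inherits an inequality of the same form.

**Lemma 3.1.** *Let **A0** hold and put $K=nL/2+n^2c^2/\varepsilon$. If $x$ and $x+s$ belong to $\Omega$, then*

$$f(x+s)\le f(x)+h(x,s)+K\|s\|_\infty^2. \tag{6}$$

*Proof.* At least $p$ indices satisfy $f_j(x)\le f(x)$, and at least $m-p+1$ satisfy $f(x+s)\le f_j(x+s)$. So some $j$ satisfies both. If $j\in I_\varepsilon(x)$, then (5) gives (6) at once. Otherwise,

$$f_j(x)<f(x)-\varepsilon\qquad\text{and}\qquad g_j(x)^Ts-h(x,s)\le 2nc\|s\|_\infty\le\varepsilon+\frac{n^2c^2}{\varepsilon}\|s\|_\infty^2 .$$

Inserting these two bounds in (5) again gives (6). $\square$

Applying (6) in both directions yields $|f(x+s)-f(x)|\le nc\|s\|_\infty+K\|s\|_\infty^2$. Thus $f$ is continuous, and therefore bounded, on $\Omega$.

We can now prove Theorem 3.2 of [5], together with the fact that the algorithm is well defined.

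**Theorem 3.1.** *Let **A0** hold. Then every line search of Algorithm 2.1 is finite, and the algorithm stops at $x_k$ exactly when $x_k$ is $\varepsilon$-stationary. If it never stops, then $\gamma_k\to0$ and every limit point of $\{x_k\}$ is $\varepsilon$-stationary.*

*Proof.* The matrices $B_{k,j}$ are positive semidefinite, so $h(x_k,d_k)\le-\gamma_k$. By (6),

$$f(x_k+\alpha d_k)\le f(x_k)-\alpha\gamma_k+K\Delta^2\alpha^2\qquad(0<\alpha\le1).$$

Hence (4) can fail only for $\alpha>(1-\theta)\gamma_k/(K\Delta^2)$. If $\gamma_k>0$, the line search therefore ends with $\alpha_k\ge\min\{1,a\gamma_k\}$, where $a=\sigma_{\min}(1-\theta)/(K\Delta^2)$. Consequently,

$$f(x_k)-f(x_{k+1})\ge\theta\min\{\gamma_k,a\gamma_k^2\}. \tag{7}$$

Suppose that the algorithm never stops. Since $f$ is bounded below, (7) gives $\gamma_k\to0$.

Let $x_k\to x_*$ along a subsequence, and let $x_*+d\in\Omega$. Fix $t\in(0,1]$ with $t\|d\|_\infty<\Delta$, and put $s_k=x_*+td-x_k$. For large $k$ in the subsequence, $s_k$ is feasible for (2). Also $I_\varepsilon(x_k)\subset I_\varepsilon(x_*)$, because a strict inequality $|f_j(x_*)-f(x_*)|>\varepsilon$ persists near $x_*$. So, by (3),

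$$-\frac{\gamma_k}{\eta}\le M_k(s_k)\le\max_{j\in I_\varepsilon(x_*)}g_j(x_k)^Ts_k+\frac{c_B}{2}\|s_k\|^2. \tag{8}$$

In the limit, $0\le t\,h(x_*,d)+\frac{c_B}{2}t^2\|d\|^2$. Dividing by $t$ and letting $t\downarrow0$ gives $h(x_*,d)\ge0$. Thus $x_*$ is $\varepsilon$-stationary.

If the algorithm stops at $x_k$, then $\gamma_k=0$, and (8) with $k$ fixed and $x_*=x_k$ shows in the same way that $x_k$ is $\varepsilon$-stationary. Conversely, if $x_k$ is $\varepsilon$-stationary, then $0\le h(x_k,d_k)\le-\gamma_k$, so the algorithm stops. $\square$

**Remarks**

- Summing (7) shows that, for $\tau>0$, the number of iterations with $\gamma_k>\tau$ is at most
$$\frac{f(x_0)-\min_\Omega f}{\theta\min\{\tau,a\tau^2\}}.$$
This is $O(\varepsilon^{-1}\tau^{-2})$ for $\varepsilon,\tau\le1$, with the other data fixed. The test $\gamma_k\le\tau$ is the stopping rule of the experiments in [5].

- The order $1/\varepsilon$ of $K$ cannot be improved. Take $\Omega=[-1,1]$, $f(x)=\max\{cx,-cx\}$ and $\varepsilon<c$. For $x>\varepsilon/(2c)$ and $s=-2x$, inequality (6) forces $K\ge c/(2x)$, which tends to $c^2/\varepsilon$ as $x\downarrow\varepsilon/(2c)$.

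## 4 Local convergence

The proof of the main theorem is complete. We now derive the local theorems of [5], several steps of which are referred there to [2]. The tools are classical: Ostrowski's argument for isolated limit points [12], identification of the active face as in Burke and Moré [7], and the estimate of Dennis and Moré [8]. Similar results for proximal quasi-Newton methods appear in [10].

The assumptions keep their labels from [5]. The first two isolate a limit point and make the models uniformly convex.

**Assumption A1.** *The algorithm generates an infinite sequence with a limit point $x_*$. For some $\delta>0$ and some index $j_0$, the ball $\mathcal B(x_*,\delta)$ contains no $\varepsilon$-stationary point other than $x_*$, and $I_\varepsilon(x)=\{j_0\}$ on $\Omega\cap\mathcal B(x_*,\delta)$.*

**Assumption A2.** *Every $B_{k,j}$ is positive definite, with $\|B_{k,j}^{-1}\|\le c_B$.*

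**Theorem 4.1.** *Under **A0**–**A2**, we have $d_k\to0$, $\bar d_k\to0$ and $x_k\to x_*$.*

*Proof.* Let $d$ be $d_k$ or $\bar d_k$. Then $M_k(d)\le0$ and $d/2$ is feasible for (2). By (3) and **A2**,

$$-\frac{\gamma_k}{\eta}\le M_k(d/2)\le\frac12M_k(d)-\frac{\|d\|^2}{8c_B}\le-\frac{\|d\|^2}{8c_B}.$$

Since $\gamma_k\to0$, both $d_k$ and $\bar d_k$ tend to $0$.

Fix $r\in(0,\delta)$. By Theorem 3.1 and **A1**, the compact shell $r/2\le\|x-x_*\|\le r$ contains no limit point, so it contains $x_k$ for only finitely many $k$. Eventually the steps are shorter than $r/2$ and cannot jump across the shell. The sequence visits $\mathcal B(x_*,r/2)$ infinitely often, so it eventually stays there. As $r$ is arbitrary, $x_k\to x_*$. $\square$

Write $g=g_{j_0}$ and $B_k=B_{k,j_0}$. The rate of convergence requires the following hypotheses.

**Assumption A3.** *$\Omega=\{x: Ax\le b\}$.*

Let $\bar Ax\le\bar b$ be the constraints that are active at $x_*$. Let $P$ be the orthogonal projector onto $\mathcal N(\bar A)$, and put $Q=I-P$. If no constraint is active, then $P=I$.

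**Assumption A4.** *$g(x_*)+\bar A^T\lambda=0$ for some $\lambda$ with all components positive.*

Assumption A5 of [5], that the rows of $\bar A$ are linearly independent, will not be needed.

**Assumption A6.** *Eventually, $d_k=\bar d_k$.*

**Assumption A7.** *Near $x_*$, the Hessian of $f_{j_0}$ exists and is Lipschitz with constant $L_2$.*

**Assumption A8.** *With $H_k=\nabla^2f_{j_0}(x_k)$, we have $\|P(H_k-B_k)d_k\|=o(\|d_k\|)$.*

In [5] this condition is written with $\bar d_k$, and with $Z^T$ in place of $P$, where the columns of $Z$ form a basis of $\mathcal N(\bar A)$. Under **A6** the two forms are equivalent, since $P=Z(Z^TZ)^{-1}Z^T$ and $Z^T=Z^TP$.

**Assumption A9.** *$u^T\nabla^2f_{j_0}(x_*)u>0$ for every nonzero $u\in\mathcal N(\bar A)$.*

**Theorem 4.2.** *Let **A0**–**A4** and **A6**–**A9** hold. Then eventually $\alpha_k=1$ and $\bar Ax_k=\bar b$, and $x_k\to x_*$ superlinearly. If $B_k=H_k$ for all large $k$, the rate is quadratic.*

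*Proof.* Put $y_k=x_k+d_k$ and $v_k=g(x_k)+B_kd_k$. By Theorem 4.1, $y_k\to x_*$ and $v_k\to g(x_*)$. All statements below are for large $k$.

By **A1**, $f$ agrees with $f_{j_0}$ at $x_k$ and $y_k$, and $M_k$ is a quadratic whose gradient at $d_k$ is $v_k$. Since $d_k$ solves (2) and $\|d_k\|_\infty<\Delta$,

$$v_k^T(x-y_k)\ge0\qquad\text{for all }x\in\Omega. \tag{9}$$

*The active face.* For $x\in\Omega$, the vector $-\bar AQ(x-x_*)=\bar b-\bar Ax$ is nonnegative. The components of $\lambda$ are positive, and $\bar A$ is injective on the range of $Q$. So there is $\kappa>0$, independent of $x$, such that

$$g(x_*)^TQ(x-x_*)=\lambda^T(\bar b-\bar Ax)\ge2\kappa\|Q(x-x_*)\|.$$

Once $\|v_k-g(x_*)\|\le\kappa$, it follows that

$$v_k^TQ(x-x_*)\ge\kappa\|Q(x-x_*)\|\qquad\text{for all }x\in\Omega. \tag{10}$$

The point $y_k-Q(y_k-x_*)$ satisfies $\bar Ax=\bar b$ and tends to $x_*$, so it lies in $\Omega$. Using it in (9) gives $v_k^TQ(y_k-x_*)\le0$. Then (10), with $x=y_k$, gives $Q(y_k-x_*)=0$.

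The other constraints are strict at $y_k$, so $y_k-tPv_k\in\Omega$ for small $t>0$. Using this point in (9) gives $Pv_k=0$.

*The unit step.* We now have $v_k=Qv_k$ and $Qd_k=-Q(x_k-x_*)$. By (10) with $x=x_k$, and by **A2**,

$$\gamma_k=-v_k^Td_k+\tfrac12d_k^TB_kd_k\ge\kappa\|Qd_k\|+\frac{\|d_k\|^2}{2c_B}.$$

Taylor's formula and **A8** then give

$$\begin{aligned}
f(y_k)-f(x_k)+\gamma_k&=\tfrac12(Pd_k+Qd_k)^T(H_k-B_k)d_k+O(\|d_k\|^3)\\
&=o(\|d_k\|^2)+O(\|d_k\|\,\|Qd_k\|)=o(\gamma_k).
\end{aligned}$$

Since $\theta<1$, the test (4) holds with $\alpha=1$. Hence $x_{k+1}=y_k$ and $\bar Ax_{k+1}=\bar b$.

*The rate.* Put $e_k=x_k-x_*$. We know that $e_{k+1}\in\mathcal N(\bar A)$ and $Pg(x_*)=Pv_k=0$. By **A7** and **A9**, there is $\rho>0$ such that

$$\rho\|e_{k+1}\|^2\le e_{k+1}^T\big(g(x_{k+1})-g(x_*)\big)=e_{k+1}^TP\big(g(x_{k+1})-v_k\big).$$

Expanding $g(x_{k+1})$ about $x_k$, we obtain

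$$\rho\|e_{k+1}\|\le\|P(H_k-B_k)d_k\|+\tfrac{L_2}{2}\|d_k\|^2. \tag{11}$$

By **A8**, $\|e_{k+1}\|=o(\|d_k\|)$. Since $d_k=e_{k+1}-e_k$, this implies $\|d_k\|\le2\|e_k\|$, and hence $\|e_{k+1}\|=o(\|e_k\|)$. If $B_k=H_k$, then (11) gives $\|e_{k+1}\|\le(2L_2/\rho)\|e_k\|^2$. $\square$

## 5 Conclusions

Under **A0**, the order-value function satisfies the descent inequality of a smooth function, with $h(x,s)$ in place of the derivative and an additional curvature term of order $1/\varepsilon$. This inequality reduces the main theorem of [5] to the usual analysis of a backtracking method. It makes no reference to the algorithm, so it may also be useful in the study of other methods for (1).

The local analysis still requires a single $\varepsilon$-active function near the limit. The question raised in [5], whether superlinear convergence holds without this isolation assumption, is not addressed here.
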